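# From arbitrary rotations to principal components: What score-driven loadings converge to

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameter-driven factor model, the data do not determine the rotation of the factors. We ask which rotation is reported when such data are run through a score-driven filter with time-varying loadings. For Gaussian scores, factors with a common persistence and slowly updated loadings, the answer depends on the power $\beta$ of the inverse Fisher information that scales the factor score. With $\beta=0$ there is a continuum of rotated equilibria, and with $\beta=1$ there is generically none. For every $0<\beta<1$, the only stable equilibria are the leading principal components, with the strongest component assigned to the factor with the smallest learning rate. At these equilibria the filter has the exact Kalman gains. If the learning rates of the loadings are inversely proportional to those of the factors, the averaged dynamics reach these equilibria from almost every admissible linear transformation of the true loadings, even when too few factors are fitted.

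## 1 Introduction

Latent factors summarize the co-movements of a panel, but their interpretation depends on a choice of basis that the data usually leave open. The standard remedy is to restrict the loadings, as in Bai and Li (2012). Artemova (2025) imposes a restriction of this kind in the score-driven framework of Creal et al. (2013) and Harvey (2013). Barigozzi and D'Innocenzo (2026) instead extract principal components first and treat the score-driven parameters as set-identified.

Buccheri, Corsi and Dzuverovic (2024), henceforth BCD, propose to leave the loadings free. They scale the score by $\mathcal I^{-\beta}$, where $\mathcal I$ is the Fisher information, and multiply it by a diagonal matrix $A$ of learning rates. They argue that for $0<\beta<1$ this structure removes the rotational indeterminacy, also when the loadings are themselves score-driven. Their argument concerns equivalent parameterizations of the score-driven model. Yet the filter returns loadings whatever generated the data. If the data come from a parameter-driven model, in which no rotation is the true one, which rotation does the filter report?

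Our main contribution is to answer this question for slowly updated loadings. We find all the equilibria of the loading recursion. For $0<\beta<1$, the stable ones are unique up to column signs. They are the leading principal components, sorted against the diagonal of $A$, and the length of each column makes the factor recursion coincide with the Kalman filter. The limiting Fisher information is diagonal. Thus the unrestricted filter arrives by itself at the orthogonality restriction that it was designed to avoid.

Our second contribution is a global convergence theorem. Under one relation between the two sets of learning rates, we construct an explicit Lyapunov function. We also show that the averaged loadings never lose rank and never make the factor recursion unstable, so that they need no projection onto a stability region. For square-root scaling, this relation cannot be dropped.

Two literatures supply ideas that we use. The first is recursive identification. The loading update is a pseudo-linear regression, and both the averaging method and the positive-real inequality in Lemma A.1 go back to Ljung (1977a,b); see also Benveniste et al. (1990). The classical positive-real argument measures the distance to a fixed true parameter. It does not apply directly here, because the gain is a nonlinear function of the loadings, there are many equilibria, and the fitted model may omit factors.

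The second is online principal component analysis. That unequal weights select ordered eigenvectors is known from Brockett (1991) and Oja et al. (1992); see also Bao et al. (2020). Our Lyapunov function is related to the variational principles of Auchmuty (1989). Lipshutz and Lipshutz (2026) prove global stability of a principal subspace network, also at a particular ratio of learning rates. These rules are designed to extract eigenvectors or their span, and their averaged dynamics involve one covariance matrix. Here the factors are forecasts produced by a feedback loop that can become unstable, and unequal weights alone select nothing when $\beta=0$. Within the score-driven literature, Blasques et al. (2019) and Lillo et al. (2026) learn the gain through an additional recursion. We find that time-varying loadings already perform this task.

Section 2 derives the averaged dynamics and their equilibria. Section 3 gives the local and global convergence theorems. Section 4 allows for mean reversion and misspecification, Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix, and none relies on the results of BCD.

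## 2 Parameter-driven data *versus* score-driven filters

Let the $n\times1$ vector $y_t$ be the stationary solution of

$$y_t=\Lambda^\circ\alpha_t+\epsilon_t,\qquad \alpha_{t+1}=b\,\alpha_t+\eta_t. \tag{2.1}$$

Write $\Sigma=\operatorname{Var}(\epsilon_t)$ and $\Omega=\Sigma^{-1/2}\Lambda^\circ\operatorname{Var}(\alpha_t)\Lambda^{\circ\prime}\Sigma^{-1/2}$.

**Assumption 1.** We have $0<b<1$, and $\Lambda^\circ$ is $n\times p$ of rank $p$. The process $(\epsilon_t,\eta_t)$ is strictly stationary and ergodic. Its two components are zero-mean white noises with positive definite covariances, mutually uncorrelated at all lags. The non-zero eigenvalues $\omega_1>\dots>\omega_p$ of $\Omega$ are simple.

The corresponding unit eigenvectors $u_1,\dots,u_p$ are the principal directions of $\Sigma^{-1/2}y_t$. We filter the data with $r\le p$ factors, from fixed initial values:

$$g_{t+1}=b\,g_t+A(\Lambda_t'\Sigma^{-1}\Lambda_t)^{-\beta}\Lambda_t'\Sigma^{-1}(y_t-\Lambda_tg_t), \tag{2.2}$$

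$$\Lambda_{t+1}=\Lambda_t+\gamma\,(y_t-\Lambda_tg_t)\,g_t'\,\Gamma. \tag{2.3}$$

This is the model in Section 4.1 of BCD with a Gaussian density, zero intercepts, an unscaled loading score, $B^{(g)}=bI$, $B^{(l)}=I$ and $A^{(l)}=\gamma\,\Gamma\otimes\Sigma$. A common persistence is also imposed in their macro-financial application. The data need not be Gaussian.

**Assumption 2.** We have $A=\operatorname{diag}(a_1,\dots,a_r)$ with $0<a_1<\dots<a_r$, and $\Gamma$ is diagonal with positive entries.

The ordering of the $a_i$ only labels the factors. Multiplying the data and the loadings by $\Sigma^{-1/2}$ reduces the system to the case $\Sigma=I$. We make this reduction from now on and write $L_t$ for the standardized loadings. For an $n\times r$ matrix $L$ of rank $r$, put

$$G=L'L,\qquad K=AG^{-\beta}L',\qquad M=LK,\qquad \Phi=bI-AG^{1-\beta}.$$

The eigenvalues $\kappa_1,\dots,\kappa_r$ of $KL=AG^{1-\beta}$ are real and positive. With the loadings frozen at $L$, Equation (2.2) reads $g_{t+1}=\Phi g_t+Ky_t$. It is stable exactly on the *admissible set*

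$$\mathcal D=\{L:\ \operatorname{rank}L=r,\ \max_i\kappa_i<1+b\}.$$

For $L\in\mathcal D$, let $g_t(L)$ be its stationary solution and $e_t(L)=y_t-Lg_t(L)$. The averaged version of Equation (2.3) is

$$\dot L=h(L)\,\Gamma,\qquad h(L)=\mathbb E[e_t(L)g_t(L)']. \tag{2.4}$$

**Proposition 2.1.** *Let $y_t$ be any strictly stationary ergodic process with finite second moments, and let Assumption 2 hold. If the solution of (2.4) with $L(0)=L_0$ stays in $\mathcal D$ on $[0,\tau_1]$, then $\max_{t\le\tau_1/\gamma}\|L_t-L(\gamma t)\|\to0$ in probability as $\gamma\to0$.*

To describe the equilibria, define the increasing bijection

$$\theta:[0,b)\to[0,\infty),\qquad\theta(z)=\frac{z}{b-z}-bz.$$

Let $z_1>\dots>z_p$ solve $\theta(z_j)=(1-b^2)\omega_j$. These are the steady-state Kalman gains of the components $u_j'y_t$. Indeed, substituting $z=bs/(1+s)$ turns the Riccati equation $s=b^2s/(1+s)+(1-b^2)\omega_j$ into the equation for $z_j$. The best linear predictor of $y_t$ therefore follows

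$$m^*_{t+1}=b\,m_t^*+Z(y_t-m_t^*),\qquad Z=\sum_{j\le p}z_ju_ju_j'. \tag{2.5}$$

The score-driven predictor $m_t=Lg_t(L)$ follows the same recursion with $M$ in place of $Z$.

**Proposition 2.2.** *Under Assumptions 1 and 2, $L\in\mathcal D$ is an equilibrium of (2.4) if and only if $M=\sum_{j\in J}z_ju_ju_j'$ for a set $J\subset\{1,\dots,p\}$ of size $r$. In particular:*

- *Case $\beta=0$. The equilibria are the matrices $U_JZ_J^{1/2}OA^{-1/2}$, where $U_J=(u_j)_{j\in J}$, $Z_J=\operatorname{diag}(z_j)_{j\in J}$ and $O$ is any orthogonal matrix.*
- *Case $\beta=1$. There is no equilibrium unless every $a_i$ equals some $z_j$.*
- *Case $0<\beta<1$. The equilibria are the finitely many matrices whose $i$-th column is*

$$\pm\left(z_{\pi(i)}/a_i\right)^{1/(2-2\beta)}u_{\pi(i)}, \tag{2.6}$$

*where $\pi:\{1,\dots,r\}\to\{1,\dots,p\}$ is injective.*

The two restrictions on $\beta$ play different roles. The Kalman gain is symmetric, and $M=LAG^{-\beta}L'$ is symmetric only when $A$ commutes with $G^{-\beta}$. For $\beta>0$, this forces the columns of $L$ to be orthogonal. For $\beta<1$, their lengths can then be adjusted to match the Kalman gains.

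## 3 Selection of the principal components

All the equilibria (2.6) built on the same set of components give identical forecasts. The dynamics nevertheless distinguish them.

**Theorem 3.1.** *Let $0<\beta<1$. Under Assumptions 1 and 2, every equilibrium of (2.4) is hyperbolic. The asymptotically stable ones are exactly the $2^r$ matrices*

$$L^*=(\pm\ell_1u_1,\dots,\pm\ell_ru_r),\qquad \ell_i=(z_i/a_i)^{1/(2-2\beta)}. \tag{3.1}$$

At $L^*$, the $i$-th factor is $\pm\ell_i^{-1}$ times the best linear forecast of the $i$-th principal component. When $r=p$, the filter equals the Kalman filter for every choice of $A$. The factors are uncorrelated and the Fisher information is diagonal. Up to the units of each factor, this is the orthogonality normalization of Bai and Li (2012). It is also a case that BCD exclude by assuming that the information is not block diagonal.

For the global result we tie the two sets of learning rates together.

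**Assumption 3.** $\Gamma=A^{-1}$.

A positive multiple of $A^{-1}$ is equivalent, since the constant can be absorbed in $\gamma$. Let $\mathcal D^\circ$ be the set of admissible matrices of the form $\Lambda^\circ T$ with $T\in\mathbb R^{p\times r}$. When $r=p$, these are the admissible versions of the true loadings that the data cannot distinguish. When $p=n$, we have $\mathcal D^\circ=\mathcal D$.

**Proposition 3.2.** *Let $0<\beta<1$. Under Assumptions 1–3, a solution of (2.4) that starts in $\mathcal D^\circ$ stays there as long as it exists. Unless it is an equilibrium, it strictly decreases*

$$V(L)=\frac12\operatorname{tr}(L'Z^{+}LA)-\frac1{2\beta}\operatorname{tr}\big[(L'L)^\beta\big],$$

*where $Z^+$ is the Moore–Penrose inverse of $Z$.*

At the equilibrium (2.6), $V$ equals $-\frac{1-\beta}{2\beta}\sum_i(z_{\pi(i)}/a_i)^{\beta/(1-\beta)}$. This is smallest when the largest gains are paired with the smallest learning rates, which explains the order in (3.1). Since $V$ stays bounded near the boundary of $\mathcal D$, a separate argument is needed to show that solutions never reach it.

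**Theorem 3.3.** *Let $0<\beta<1$. Under Assumptions 1–3, every solution of (2.4) that starts in $\mathcal D^\circ$ exists for all $\tau\ge0$ and converges to an equilibrium. For Lebesgue-almost every $T$ with $L_0=\Lambda^\circ T\in\mathcal D$, the limit is one of the matrices $L^*$ in (3.1). For such $T$ and every $\varepsilon>0$, there is $\tau_0$ such that the filter (2.2)–(2.3) satisfies*

$$\lim_{\gamma\to0}\ \mathbb P\Big(\max_{\tau_0\le\gamma t\le\tau_1}\|L_t-L^*\|\le\varepsilon\Big)=1\qquad\text{for all }\tau_1>\tau_0.$$

The initial transformation $T$ therefore affects only the column signs of the limit. Basins of attraction are open, so the same conclusion holds for all starting values close enough to such an $L_0$, whether or not they lie in $\mathcal D^\circ$.

For square-root scaling, Assumption 3 is necessary for the first statement of the theorem.

**Proposition 3.4.** *Let $\beta=\frac12$ and $n=p=r\ge2$. Suppose that Assumption 2 holds and that $A\Gamma$ is not scalar. For some $\Omega$ satisfying Assumption 1, the solutions of (2.4) from a non-empty open subset of $\mathcal D^\circ$ lose rank in finite time.*

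## 4 Generalizations

In practice the loadings revert to a target, and $b$ and $\Sigma$ are not known exactly. Mean reversion adds a term $-\gamma\lambda(L_t-\bar L)$ to the loading recursion. Proposition 2.1 then holds, with the same proof, for

$$\dot L=h(L)\Gamma-\lambda(L-\bar L). \tag{4.1}$$

Misspecification replaces the autocovariances $C_k^\circ=b^{|k|}\Omega+\mathbb 1_{\{k=0\}}I$ of the standardized data by other matrices $C_k=\mathbb E[y_ty_{t-k}']$.

**Proposition 4.1.** *In the setting of Theorem 3.1, fix a stable equilibrium $L^*$, a compact subset $\mathcal K$ of its basin, a target $\bar L$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $0\le\lambda<\delta$ and $\sup_k\|C_k-C_k^\circ\|<\delta$, all solutions of (4.1) from $\mathcal K$ converge to a single equilibrium within distance $\varepsilon$ of $L^*$. If also $\lambda=0$ and $u_1,\dots,u_r$ are eigenvectors of every $C_k$, the columns of this equilibrium are exactly proportional to $u_1,\dots,u_r$.*

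The last statement covers uncorrelated principal components whose autoregressive coefficients differ slightly from $b$ and from each other. The first shows that weak mean reversion does not hold the loadings at the rotation of their target.

## 5 Numerical illustration

Take $r=p=2$, $b=0.8$ and $\beta=\frac12$, with $A=\operatorname{diag}(0.1,0.3)$ as in the simulations of BCD. Let $\Lambda^\circ=(v_1,v_2)$ have orthonormal columns and let $\operatorname{Var}(\alpha_t)=\operatorname{diag}(7,1)$. The Kalman gains are exactly $z_1=0.6$ and $z_2=0.3$. Up to signs, the equilibria are

$$(6v_1,\ v_2)\qquad\text{and}\qquad(3v_2,\ 2v_1).$$

Both reproduce the Kalman forecasts. The first is stable, with $V=-3.5$, and the second is a saddle, with $V=-2.5$.

Now keep $\Lambda^\circ$ fixed, and give the two factors variance $4$ and covariance $3$. The eigenvalues of $\Omega$ are unchanged, but the stable loadings become

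$$\big(6(v_1+v_2)/\sqrt2,\ (v_1-v_2)/\sqrt2\big).$$

A change in the factor covariance has turned the fitted loadings by 45 degrees. Movements in score-driven loadings are therefore not by themselves evidence that the true loadings have moved.

## 6 Conclusions

With slowly updated loadings, fractional Fisher scaling selects a rotation even when the data-generating process has no identified one. It selects the ordered principal components and tunes the filter to their Kalman gains. Neither unit scaling nor inverse-information scaling has this property.

Our results treat the static parameters as given and describe the stochastic filter over horizons of order $1/\gamma$. They do not cover Student-$t$ scores or large differences in persistence across factors.

# Appendix

## A Proofs of the main results

Throughout, $\Sigma=I$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $c,C$ are positive constants that may change. We omit the argument $L$ of the frozen processes, except in Section A.1.

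For a stationary process $x_t$, write $\bar x_t=\sum_{k\ge1}b^{k-1}x_{t-k}$. Then $g_t=K\bar e_t$ and $m_t=M\bar e_t$. Put $F=bI-M$, $P=\mathbb E[g_tg_t']$ and $Q=(1-b^2)\Omega$. We have $g_t=\sum_{k\ge1}\Phi^{k-1}Ky_{t-k}$ and $m_t=\sum_{k\ge1}F^{k-1}My_{t-k}$, so Assumption 1 gives

$$h=b\,\Omega K'(I-b\Phi')^{-1}-LP,\qquad \mathbb E[m_ty_t']=b(I-bF)^{-1}M\Omega. \tag{A.1}$$

The matrix $\Phi$ is self-adjoint for the inner product $x'A^{-1}y$. If $U$ is an orthonormal basis of the column space of $L$, then $M=UM_1U'$, where $M_1=U'MU$ is similar to $KL$. In particular, $M_1$ is diagonalizable with eigenvalues $\kappa_i$.

### A.1 Proof of Proposition 2.1

Let $\mathcal K\subset\mathcal D$ be a closed $\delta$-neighborhood of the path, and let $\varsigma$ be the first time at which $L_t\notin\mathcal K$. On $\mathcal K$, the maps $\Phi$ and $K$ are Lipschitz, and $\Phi$ has operator norm at most some $\varrho\in(0,1)$ for the inner product above. The process

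$$\xi_t=1+\sum_{k\ge0}(k+1)\varrho^k|y_{t-k}|$$

is stationary and square integrable. For $t<\varsigma$, iterating (2.2) gives $|g_t|\le C\xi_t$, and hence $\|L_{t+1}-L_t\|\le C\gamma\xi_t^2$. Comparing this iteration term by term with the series for $g_t(L_t)$ gives

$$|g_t-g_t(L_t)|\le C\sum_{k\ge1}k\varrho^k\min\Big\{1,\gamma\sum_{j=1}^k\xi_{t-j}^2\Big\}|y_{t-k}|+C\Big(\varrho^t+\sum_{k>t}\varrho^k|y_{t-k}|\Big).$$

Multiply by $\xi_t$ and take expectations. The first term does not depend on $t$ and vanishes as $\gamma\to0$, by dominated convergence. The second is $O(\varrho^t)$. Hence, with $H_t(L)=e_t(L)g_t(L)'$ and $t_1=\min(\varsigma,\lfloor\tau_1/\gamma\rfloor)$,

$$L_{t+1}=L_t+\gamma H_t(L_t)\Gamma+\gamma R_t,\qquad \mathbb E\Big[\gamma\sum_{t<t_1}\|R_t\|\Big]\to0.$$

On $\mathcal K$, the map $H_t$ is bounded and Lipschitz with constant $C\xi_t^2$. The ergodic theorem on a finite net therefore gives

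$$\varepsilon_N:=\mathbb E\sup_{L\in\mathcal K}\Big\|N^{-1}\sum_{t=1}^NH_t(L)-h(L)\Big\|\to0.$$

Divide time into blocks of length $N$, and replace $L_s$ by its value at the start of its block. Then

$$\mathbb E\max_{t\le t_1}\Big\|\gamma\sum_{s<t}\{H_s(L_s)-h(L_s)\}\Big\|\le\tau_1\varepsilon_N+C\,\mathbb E\Big[\xi_0^2\min\Big\{1,\gamma\sum_{j=1}^N\xi_{-j}^2\Big\}\Big]+C\gamma N\,\mathbb E\max_{0\le s\le\tau_1/\gamma}\xi_s^2 .$$

The last term accounts for the incomplete block. For fixed $N$, the last two terms vanish as $\gamma\to0$, because $\xi_0^2$ is integrable. Letting $N\to\infty$ and applying Gronwall's inequality, we obtain $\max_{t\le t_1}\|L_t-L(\gamma t)\|\to0$ in probability. An exit from $\mathcal K$ forces this maximum to exceed $\delta$, so $\mathbb P(\varsigma\le\tau_1/\gamma)\to0$. ∎

### A.2 Proof of Proposition 2.2

We have $e_{t+1}=Fe_t+w_{t+1}$, where $w_{t+1}=y_{t+1}-by_t=\Lambda^\circ\eta_t+\epsilon_{t+1}-b\epsilon_t$. This vector is uncorrelated with $g_t$, and $\mathbb E[w_{t+1}y_t']=-bI$. By (A.1), $\mathbb E[e_ty_t']=I+(I-bF)^{-1}Q$. Expanding $h=\mathbb E[(Fe_t+w_{t+1})(\Phi g_t+Ky_t)']$ gives

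$$h-Fh\Phi'=[\rho(M)Q-M]K',\qquad \rho(z)=\frac{b-z}{1-b^2+bz}. \tag{A.2}$$

Note that $\rho(z)\theta(z)=z$. Both $F$ and $\Phi$ have spectral radius below one, so $h=0$ if and only if the right-hand side vanishes. Since $K'=LG^{-\beta}A$, this is equivalent to

$$(bI-M)QL=\{(1-b^2)I+bM\}ML. \tag{A.3}$$

Suppose that (A.3) holds. The range of $M$ is the column space of $L$, so this space is invariant under $Q$. With $Q_1=U'QU$, we obtain $(bI-M_1)Q_1=\{(1-b^2)I+bM_1\}M_1$. If $x'M_1=\kappa x'$ with $x\ne0$, then

$$(b-\kappa)\,x'Q_1=\kappa(1-b^2+b\kappa)\,x'.$$

Since $\kappa>0$ and $Q_1\succeq0$, it follows that $\kappa<b$ and $x'Q_1=\theta(\kappa)x'$. Such vectors form a basis. Hence $Q_1\succ0$ and $M_1=\theta^{-1}(Q_1)$, where $\theta^{-1}$ is the inverse function. The non-zero eigenvalues of $Q$ are simple, so $M=\sum_{j\in J}z_ju_ju_j'$. Conversely, any $M$ of this form satisfies (A.3).

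If $\beta=0$, then $M=(LA^{1/2})(LA^{1/2})'$, which gives the first case. If $\beta=1$, the non-zero eigenvalues of $M$ are the $a_i$, which gives the second. If $0<\beta<1$, symmetry of $M$ implies that $A$ commutes with $G^{-\beta}$. The $a_i$ are distinct, so $G$ is diagonal. The $i$-th column of $L$ is then an eigenvector of $M$ with eigenvalue $a_iG_{ii}^{1-\beta}$, which is (2.6). Each matrix (2.6) is admissible and has $M$ of the required form. ∎

### A.3 Proof of Theorem 3.1

Fix an equilibrium. Choose an orthonormal eigenbasis of $Q$ in which the first $r$ rows of $L$ form a positive diagonal matrix and the other rows vanish. In this proof, denote its diagonal entries by $\ell_i$ and the eigenvalues of $Q$ in this basis by $q_1,\dots,q_n$. For $i\le r$ we have $\kappa_i=a_i\ell_i^{2-2\beta}$ and $q_i=\theta(\kappa_i)$. Set $\kappa_j=0$ for $j>r$, and $\phi_j=b-\kappa_j$.

Near the equilibrium, the right-hand side of (A.2) equals $\rho(M)[Q-\theta(M)]K'$. The derivative of a matrix function at a diagonal matrix acts by entrywise multiplication with the divided differences, denoted $\theta[\cdot,\cdot]$. Since $h$ and $[Q-\theta(M)]K'$ vanish at the equilibrium,

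$$(1-\phi_j\phi_i)\,\delta h_{ji}=\rho(\kappa_j)\Big\{(q_j-\theta(\kappa_j))\,\delta K_{ij}-\theta[\kappa_j,\kappa_i]\frac{\kappa_i}{\ell_i}\,\delta M_{ji}\Big\}.$$

The numbers $1-\phi_j\phi_i$, $\rho(\kappa_j)$ and $\theta[\kappa_j,\kappa_i]$ are positive. The linearization splits into three types of block.

*Entries $(j,i)$ with $j>r$.* Here $\delta K_{ij}=\kappa_i\ell_i^{-2}\delta L_{ji}$, $\delta M_{ji}=\kappa_i\ell_i^{-1}\delta L_{ji}$ and $\theta[0,\kappa_i]=q_i/\kappa_i$. The eigenvalue is a positive multiple of $q_j-q_i\ne0$.

*Entries $(i,i)$.* Here $\delta M_{ii}=(2-2\beta)\kappa_i\ell_i^{-1}\delta L_{ii}$, so the eigenvalue is negative.

*Pairs $(i,j),(j,i)$ with $i<j\le r$.* Put $x=(\delta L_{ij}/\ell_j,\ \delta L_{ji}/\ell_i)'$, so that $\delta G_{ij}=\ell_i\ell_j(x_1+x_2)$. Let $\mu>0$ be the divided difference of $s\mapsto s^\beta$ at $\ell_i^{-2}$ and $\ell_j^{-2}$. Differentiating $M=LAG^{-\beta}L'$ gives

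$$\begin{pmatrix}\delta M_{ij}\\ \delta M_{ji}\end{pmatrix}=\mathcal Jx,\qquad \mathcal J=\begin{pmatrix}\kappa_j-a_i\mu&\kappa_i-a_i\mu\\ \kappa_j-a_j\mu&\kappa_i-a_j\mu\end{pmatrix},\qquad \det\mathcal J=\mu(a_j-a_i)(\kappa_i-\kappa_j).$$

Thus $\dot x=-D\mathcal Jx$ for a positive diagonal matrix $D$. If $\kappa_i<\kappa_j$, the determinant is negative and the block is a saddle. Suppose that $\kappa_i>\kappa_j$. Strict concavity of $s^\beta$ gives $\mu<\ell_j^{2-2\beta}=\kappa_j/a_j$, so both diagonal entries of $\mathcal J$ exceed $\kappa_j-a_j\mu>0$. Then $D\mathcal J$ has positive trace and determinant, and the block is stable.

Every block is hyperbolic. All are stable exactly when $q_1>\dots>q_r$ are the $r$ largest eigenvalues of $Q$. ∎

### A.4 Proof of Proposition 3.2

If the columns of $L$ lie in the range of $\Omega$, so do those of $h(L)$, by (A.1). Moreover, $h(L)$ then depends only on the projection of the data on that range. This proves invariance, and we may assume that $p=n$, so that $0\prec Z\prec bI$.

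**Lemma A.1.** *Let $y_t$ be a weakly stationary process in $\mathbb R^r$ whose best linear predictor $m_t^*$ follows (2.5) with a symmetric gain $0\prec Z_0\preceq bI$. Let $m_t$ follow the same recursion with gain $M_1$, and let $e_t=y_t-m_t$. Then*

$$\mathbb E[e_t'(Z_0^{-1}m_t-\bar e_t)]\le-(1-b)\,\mathbb E|(M_1-Z_0)\bar e_t|^2.$$

*Proof.* Put $x_t=(M_1-Z_0)\bar e_t$ and $d_t=m_t^*-m_t$. Then $Z_0^{-1}m_t-\bar e_t=Z_0^{-1}x_t$. The innovation $y_t-m_t^*$ is uncorrelated with $x_t$, so the left-hand side equals $\mathbb E[d_t'Z_0^{-1}x_t]$. Subtracting the two recursions gives

$$d_{t+1}-(bI-Z_0)d_t=-(x_{t+1}-bx_t).$$

Along an eigenvector of $Z_0$ with eigenvalue $z$, the transfer function from $x$ to $-d$ is $(1-b\zeta)/(1-(b-z)\zeta)$. It maps $|\zeta|=1$ to a circle centered on the real axis, whose leftmost point is $(1-b)/(1-b+z)\ge1-b$. Integrate against the spectral measure of that coordinate of $x_t$, use $1/z\ge1$, and sum over the coordinates. ∎

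The gradient of $V$ is $Z^{-1}LA-LG^{\beta-1}$. Since $\dot L=\mathbb E[e_tg_t']A^{-1}$ and $LG^{\beta-1}A^{-1}K=UU'$,

$$\dot V=\mathbb E[y_t'Z^{-1}m_t]-\mathbb E[m_t'Z^{-1}m_t]-\mathbb E[(U'e_t)'(U'\bar e_t)]. \tag{A.4}$$

When $r=n$, the lemma applies directly. In general, we split $U'y_t$ into two processes to which it applies separately.

For $X\succ0$, the Schur complement formula gives $U'X^{-1}U\succeq(U'XU)^{-1}$, with equality exactly when the column space of $U$ is invariant under $X$. Put $Z_1=U'ZU$ and $\Omega_1=\theta(Z_1)/(1-b^2)$. Since $\theta(z)=b/(b-z)-1-bz$,

$$\Delta:=U'Z^{-1}U-Z_1^{-1}\succeq0,\qquad \Omega_2:=U'\Omega U-\Omega_1=\frac{b\,\{U'(bI-Z)^{-1}U-(bI-Z_1)^{-1}\}}{1-b^2}\succeq0.$$

Therefore $U'y_t$ has the autocovariances of a sum $y_t^{(1)}+y_t^{(2)}$ of independent processes:

- $y_t^{(1)}$ is an autoregression with coefficient $b$ and variance $\Omega_1$, plus unit white noise. Its Kalman gain is $Z_1$.
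- $y_t^{(2)}$ is an autoregression with coefficient $b$ and variance $\Omega_2$, observed without noise. Its best predictor has gain $bI$.

Let $m_t^{(k)}$ and $e_t^{(k)}$ be the predictions and errors obtained from $y_t^{(k)}$ with gain $M_1$. The second moments of $U'm_t$, $U'e_t$ and $U'\bar e_t$ are the sums of those of the two parts.

The identity $b\theta(z)/z=\theta(z)+1-b^2+bz$ gives $bU'\Omega Z^{-1}U=b\Omega_1Z_1^{-1}+\Omega_2$. With $\Psi=\{(1-b^2)I+bM_1\}^{-1}M_1$, the second formula in (A.1), and its analogue for each part, yield

$$\mathbb E[y_t'Z^{-1}m_t]=\operatorname{tr}\{\Psi(b\Omega_1Z_1^{-1}+\Omega_2)\}=\mathbb E[y_t^{(1)\prime}Z_1^{-1}m_t^{(1)}]+b^{-1}\mathbb E[y_t^{(2)\prime}m_t^{(2)}].$$

The most recent white noise term is uncorrelated with the rest of $\bar e_t^{(1)}$. Hence $\operatorname{Var}(\bar e_t^{(1)})\succeq I$ and $\operatorname{Var}(U'm_t)\succeq M_1M_1'$. Since also $Z_1^{-1}\succeq b^{-1}I$,

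$$\mathbb E[m_t'Z^{-1}m_t]\ge\mathbb E[m_t^{(1)\prime}Z_1^{-1}m_t^{(1)}]+b^{-1}\mathbb E|m_t^{(2)}|^2+\operatorname{tr}(M_1'\Delta M_1).$$

Insert the last two displays in (A.4), and apply Lemma A.1 with $Z_0=Z_1$ and with $Z_0=bI$. We obtain

$$\dot V\le-W(L),\qquad W(L)=(1-b)\|M_1-Z_1\|^2+\operatorname{tr}(M_1'\Delta M_1). \tag{A.5}$$

The function $W$ does not depend on the choice of $U$ and is continuous on $\mathcal D$. It vanishes exactly when the column space of $L$ is invariant under $Z$ and $M_1=Z_1$. By Proposition 2.2, these points are the equilibria. ∎

### A.5 Proof of Theorem 3.3

Again we may assume that $p=n$. The set $\mathcal D$ is bounded because $\beta<1$. Let $[0,\tau_*)$ be the maximal interval of existence. In Steps 1–3 we suppose that $\tau_*<\infty$ and derive a contradiction.

*Step 1: an integrable variance.* Let $\nu(\tau)=\mathbb E|m_t|^2$, evaluated at $L(\tau)$. Then

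$$\frac{d}{d\tau}\operatorname{tr}(LAL')=2\,\mathbb E[e_t'm_t]\le\mathbb E|y_t|^2-\nu,$$

so $\nu$ is integrable on $[0,\tau_*)$. We claim that, uniformly on $\mathcal D$,

$$\mathbb E|g_t|^2\le C(\|K\|^2+\nu). \tag{A.6}$$

Write $g_t=g_t^-+g_t^+$ according to the eigenspaces of $KL$ with $\kappa_i\le1$ and with $\kappa_i>1$. These are orthogonal for the inner product $x'A^{-1}y$. On the first, $\Phi$ has norm at most $\max(b,1-b)<1$, so $\mathbb E|g_t^-|^2\le C\|K\|^2$. For a unit vector $x$ in the second, Jensen's inequality gives

$$(x'Gx)^{1-\beta}\ge x'G^{1-\beta}x\ge x'A^{-1}x\ge c.$$

Thus $|g_t^+|\le C|Lg_t^+|\le C(|m_t|+|g_t^-|)$, which proves (A.6).

*Step 2: the loadings keep full rank.* Let $\sigma$ be the smallest singular value of $L$, with unit singular vectors satisfying $Lv=\sigma u$. It is locally Lipschitz in $\tau$, and $\dot\sigma=u'\dot Lv$ almost everywhere. Assumption 3 gives $\dot L=\mathbb E[e_t\bar e_t']LG^{-\beta}$, so

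$$\dot\sigma=\sigma^{1-2\beta}\,\mathbb E[(u'e_t)(u'\bar e_t)].$$

Now $u'e_t=u'y_t-\sigma v'g_t$, and $\mathbb E[(u'y_t)(u'\bar y_t)]=b\,u'\Omega u/(1-b^2)\ge b\omega_p$. By the Cauchy–Schwarz and Young inequalities and (A.6),

$$\mathbb E[(u'e_t)(u'\bar e_t)]\ge c-C\sigma^2\|K\|^2-C\sigma^2\nu.$$

Since $\|K\|\le C\max(1,\sigma^{1-2\beta})$, the middle term vanishes as $\sigma\to0$. Whenever $\sigma$ is small, we therefore have $\dot\sigma/\sigma\ge-C\sigma^{2-2\beta}\nu\ge-C\nu$. By Step 1, $\sigma$ is bounded away from zero on $[0,\tau_*)$.

*Step 3: the factor recursion stays stable.* By Step 2, $K$ is bounded. By (A.6), $\|P\|$ is integrable. By (A.1), $\dot L=-LPA^{-1}+O(1)$. Hence $L(\tau)$ has a limit as $\tau\uparrow\tau_*$. This limit has full rank and, by maximality, lies outside $\mathcal D$. Consequently

$$S=(1+b)I-A^{1/2}G^{1-\beta}A^{1/2}\succ0$$

converges to a singular matrix $S_*$. We show that this is impossible.

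Put $\tilde P=A^{-1/2}PA^{-1/2}$ and note that $A^{-1/2}\Phi A^{1/2}=S-I$. Take variances in $g_{t+1}=\Phi g_t+Ky_t$. Since $\mathbb E[y_tg_t']=b\Omega K'(I-b\Phi')^{-1}$ is bounded, so is $\tilde P-(S-I)\tilde P(S-I)$.

Work in an orthonormal eigenbasis $v_k$ of $S$, with eigenvalues $0<s_1\le\dots\le s_r<1+b$. We have $s_k+s_l-s_ks_l\ge\frac{1-b}{2}(s_k+s_l)$, which gives the first bound in

$$|\tilde P_{kl}|\le\frac{C}{s_k+s_l},\qquad s_k\tilde P_{kk}\ge c. \tag{A.7}$$

The second holds because the noise $\epsilon_t$ alone contributes $|K'A^{-1/2}v_k|^2/\{s_k(2-s_k)\}$ to $\tilde P_{kk}$.

By (A.7), $S\tilde P$ is bounded. Equivalently, $(1+b)A^{-1}P=G^{1-\beta}P+O(1)$. Therefore

$$\dot G=-(GPA^{-1}+A^{-1}PG)+O(1)=-\frac{GPG^{1-\beta}+G^{1-\beta}PG}{1+b}+O(1).$$

For symmetric $Y$, let $\mathcal W(Y)$ be the derivative of $G\mapsto G^{1-\beta}$ in the direction $(GYG^{1-\beta}+G^{1-\beta}YG)/(1+b)$. In an eigenbasis of $G$, this operator multiplies each entry of $Y$ by a positive number. Thus

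$$\mathcal T(Y)=A^{1/2}\,\mathcal W(A^{1/2}YA^{1/2})\,A^{1/2}$$

is a self-adjoint positive definite operator on symmetric matrices, and $\dot S=\mathcal T(\tilde P)+O(1)$. The operator depends smoothly on $G$, which stays in a compact set of positive definite matrices.

Put $X=S-S_*$ and $\psi=\frac12\langle X,\mathcal T^{-1}X\rangle$. Then $\psi$ is positive and comparable to $\|X\|^2$, and

$$\dot\psi\ge\langle X,\tilde P\rangle-C\|X\|-C\|X\|^2(1+\|P\|).$$

Let $k_0\ge1$ be the dimension of the kernel of $S_*$, and let $\tau$ be close to $\tau_*$. In $\langle X,\tilde P\rangle=\sum_{k,l}X_{kl}\tilde P_{kl}$, the terms with $\max(k,l)>k_0$ are $O(\|X\|)$, by (A.7). For $k\le k_0$, Weyl's inequality gives $s_k\le\|X\|$, so $|S_*v_k|\le2\|X\|$. For $k,l\le k_0$ it follows that

$$X_{kl}=s_k\mathbb 1_{\{k=l\}}-(S_*v_k)'S_*^+(S_*v_l)=s_k\mathbb 1_{\{k=l\}}+O(\|X\|^2).$$

The second bound in (A.7) now gives $\langle X,\tilde P\rangle\ge c-C\|X\|-C\|X\|^2\|P\|$. Near $\tau_*$ we conclude that $\dot\psi\ge-C(1+\|P\|)\psi$. As $\|P\|$ is integrable, $\psi$ is bounded away from zero. This contradicts $S\to S_*$, so $\tau_*=\infty$.

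*Step 4: convergence.* The function $V$ is bounded on $\mathcal D$. By (A.5), there are times $\tau_k\to\infty$ at which $W\to0$, and along a subsequence $L(\tau_k)\to L_\infty$. The symmetric matrix $Z_1$ has its spectrum in $[z_p,z_1]\subset(0,b)$, and each $\kappa_i$ is within $\|M_1-Z_1\|$ of this interval. Hence $L_\infty\in\mathcal D$ and $W(L_\infty)=0$.

The equilibria are isolated. For small $\varepsilon$, on the shell $\varepsilon\le\|L-L_\infty\|\le2\varepsilon$ the function $W$ is bounded away from zero and $\|\dot L\|$ is bounded. Each crossing of the shell lowers $V$ by a fixed amount, so there are finitely many crossings. Thus $L(\tau)\to L_\infty$.

*Step 5: almost every starting value.* Apply Theorem 3.1 to the reduced model with $n=p$. Each equilibrium other than (3.1) is hyperbolic and has an unstable direction. By the stable manifold theorem, the points converging to it form a countable union of submanifolds of positive codimension. There are finitely many such equilibria, so the exceptional matrices $T$ form a null set. The statement about $L_t$ follows from Proposition 2.1. ∎

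### A.6 Proof of Proposition 3.4

Write $L=OG^{1/2}$ with $O$ orthogonal, so that $K=AO'$. For $\|L\|=O(\varepsilon)$, Equation (A.1) gives

$$\dot L=\frac{b}{1-b^2}\,\Omega OA\Gamma+O(\varepsilon).$$

Choose a unit vector $v$ that is not an eigenvector of $A\Gamma$. The vectors $v$ and $A\Gamma v$ are linearly independent, so $v'\Omega A\Gamma v<0$ for some positive definite $\Omega$ with simple eigenvalues.

Let $L^\dagger=\varepsilon(I-vv')$. As $L\to L^\dagger$ with $\det L>0$, the orthogonal factor tends to $I$. The two singular vectors of the smallest singular value $\sigma$ then tend to $v$, up to a common sign. For small $\varepsilon$, we therefore have $\dot\sigma\le-c$ on the part of a small ball around $L^\dagger$ where $\det L>0$. This region is admissible, and $\dot L$ is bounded on it. Solutions that start in it close enough to $L^\dagger$ reach $\sigma=0$ before they can leave the ball. ∎

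### A.7 Proof of Proposition 4.1

For general autocovariances,

$$h(L)=\sum_{k\ge1}C_kK'(\Phi')^{k-1}-L\sum_{j,k\ge1}\Phi^{j-1}KC_{k-j}K'(\Phi')^{k-1}.$$

These series and their derivatives converge geometrically on compact subsets of $\mathcal D$. On such sets, the vector field (4.1) is within $O(\delta)$ of the unperturbed one in the $C^1$ norm.

By Theorem 3.1, there is an inner product for which the Jacobian at $L^*$ has a negative definite symmetric part. Take a sufficiently small ball around $L^*$ in this inner product. For small $\delta$, the perturbed flow maps the ball into itself and contracts it, so the ball is attracted to a single equilibrium. By compactness, the unperturbed solutions from $\mathcal K$ all lie in the ball of half the radius at a common finite time. By continuous dependence, the perturbed solutions lie in the full ball at that time when $\delta$ is small.

For the last statement, let the columns of $L$ be proportional to $u_1,\dots,u_r$. Then $\Phi$ and every $KC_kK'$ are diagonal, so the columns of $h(L)$ have the same directions. The solution that starts at $L^*$ keeps this form, and so does its limit. ∎
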